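# Conditional Lower Bounds for Size-Constrained Segmentation via Planar Closed Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows how far the dual space search of Lim, Jung and Kohli can be improved in its most basic application: segmenting a 4-connected grey scale image under one size constraint, with the energy used in their experiments. On a square image with $n$ pixels, the Lagrangian lower bound is within $O(\sqrt n)$ of the constrained minimum. We prove that, unless FPT = W[1], no polynomial time algorithm estimates this minimum within an additive error of $n^{1/2-\varepsilon}$, for any fixed $\varepsilon>0$. Under the same assumption, no polynomial time algorithm decides whether strong duality holds for a given size, even when the dual has only three facets. Under the Exponential Time Hypothesis, neither task can be done in time $n^{o(\sqrt{\log n})}$. The same two conditional time bounds follow for exact minimum bisection and exact densest $k$-subgraph in planar graphs. We do not prove NP-hardness.

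## 1 Introduction

A single global constraint can change the complexity of a discrete optimization problem. A submodular pairwise energy is minimized by one st-mincut, but on general graphs the problem becomes NP-hard once the number of variables with label 1 is prescribed [10].

Lim, Jung and Kohli [16, 17] approach such problems through the Lagrangian dual. Their algorithm computes all facets of the dual, and each facet gives an exact solution for one constraint instance. For every other instance it gives a lower bound. Their main application is foreground-background segmentation, where the simplest constraint fixes the size of the object.

Hardness on general graphs does not explain why one should settle for a bound in this application. The pixel grid is planar, and the energy in their experiments has a uniform pairwise term and 8-bit unary terms. One could hope to solve this case exactly. Failing that, one could hope for a much better bound, or at least to recognize every size for which the dual bound is exact.

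In this paper, we rule out all three improvements for polynomial time algorithms, assuming FPT ≠ W[1]. Under the Exponential Time Hypothesis (ETH), we rule them out in time $n^{o(\sqrt{\log n})}$. The dual bound has additive error $O(\sqrt n)$, so under either assumption the exponent $1/2$ is the best possible in polynomial time.

The proof has two ingredients. First, one size constraint can force a segmentation to select exactly one item from each of $t$ classes, at the price of a factor $2^{O(t)}$ in the image size. Second, with $O(k^2)$ such selections, a planar system of implications can express the $k$-clique problem. The reduction takes time exponential in $k^2$, which is why it excludes polynomial time algorithms without giving NP-hardness.

**Related work** Parametric mincuts [9] solve the size-constrained problem for some sizes, and were applied to label counts in [15]. Dual space search [16, 17] extends this to several constraints. Planar Ising energies with unary terms are NP-hard to minimize when the pairwise terms are repulsive [1], but those energies are not submodular. The knapsack problem with precedence constraints is strongly NP-hard by a reduction from clique [12], which does not give planar instances.

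The closest earlier question is minimum bisection in planar graphs. Papadimitriou and Sideri [19] solved it for grid graphs without holes, and showed that grid graphs with holes are as hard as all planar graphs. The planar problem has a bicriteria approximation scheme [8], and the problem is NP-hard on unit disk graphs [6]. The complexity of densest $k$-subgraph in planar graphs is another old question [4], with NP-hardness known when the subgraph must be connected [13]. To our knowledge, no superpolynomial lower bound under a standard assumption was known for either planar problem, or for size-constrained submodular energies on the 4-connected grid.

We use several standard ideas. The encoding of a clique on a $k\times k$ array is the grid tiling method of Marx [18, 5]. The relation between closed sets and cuts is due to Picard [20]. Packing several equations into the digits of one integer goes back to the hardness of knapsack [14]. Parameterized hardness has been used before against problems that are not known to be NP-hard, for example in [2, 3].

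## 2 Setup

Let $V$ be the pixels of a $\sqrt n\times\sqrt n$ image, and let $E$ be the pairs of horizontally or vertically adjacent pixels. Pixel $i$ has a grey level $I_i\in\{0,\dots,255\}$. For $x\in\{0,1\}^V$, we consider the energy

$$f(x)=\sum_{i\in V}(255-2I_i)\,x_i+65\sum_{\{i,j\}\in E}|x_i-x_j|. \tag{1}$$

This is the energy of [16, Figure 2], where $255-2I_i$ is read as the cost of label 1 relative to label 0. A lower bound for (1) also applies to every larger class of energies. Writing $|x|=\sum_i x_i$, the problem for an integer $0\le b\le n$ is

$$\mathrm{OPT}=\min\{f(x):|x|=b\}. \tag{2}$$

Its Lagrangian, dual and dual bound are

$$L(x,\lambda)=f(x)+\lambda(|x|-b),\qquad g(\lambda)=\min_x L(x,\lambda),\qquad g^*=\max_\lambda g(\lambda). \tag{3}$$

The *facets* of $g$ are its linear pieces. We always have $g^*\le\mathrm{OPT}$, and *strong duality* means equality. Equivalently, a labelling of size $b$ belongs to the characteristic set $\chi_g=\bigcup_\lambda\operatorname{argmin}_xL(x,\lambda)$, where all ties are included as in [16].

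The following elementary Lemma gives the guarantee that we will show to be nearly optimal. All proofs are in the Appendix.

**Lemma 1.** *A labelling $z$ with $|z|=b$ and $f(z)\le g^*+130(\sqrt n+1)$ can be computed in polynomial time. In particular, $\mathrm{OPT}-g^*\le130(\sqrt n+1)$.*

Our reductions pass through the following notion.

**Definition 1** (Closed set)**.** *A set $X$ of vertices of a digraph is closed if no arc leaves $X$. Given vertex weights $w$, its weight is $w(X)=\sum_{v\in X}w(v)$.*

Algorithms are deterministic throughout. We use the two complexity assumptions only through these known consequences.

- If FPT ≠ W[1], then for no computable function $h$ can the existence of a $k$-clique in a $\nu$-vertex graph be decided in time $h(k)\nu^{O(1)}$ [7].
- If ETH holds, then 3-colourability of a $\mu$-vertex graph cannot be decided in time $2^{o(\mu)}$ [11].

## 3 Our Reductions

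We start from an integer $k\ge2$ and a simple graph $G$ with $\nu$ vertices and at least one edge. We convert them to a weighted planar digraph, then to a diagram of unit cells, and finally to an image.

### 3.1 Reduction to a Planar Digraph

We call the points $(i,j)\in\{1,\dots,k\}^2$ *sites*, and the pairs of sites at distance 1 *links*. A *value* is an ordered pair $(y,z)$ of vertices of $G$. We number the values $1,\dots,D$, where $D=\nu^2$. The value $(y,z)$ is *admissible* at $(i,j)$ if either $i=j$ and $y=z$, or $i\ne j$ and $yz$ is an edge of $G$.

Each link $e$ has a relation $R_e$ between the admissible values of its two sites. For a link from $(i,j)$ to $(i,j+1)$, the two values must have the same first entry. For a link from $(i,j)$ to $(i+1,j)$, they must have the same second entry. Every $R_e$ is nonempty because $G$ has an edge.

An assignment satisfies all relations exactly when it has the form $(i,j)\mapsto(y_i,y_j)$ for a clique $y_1,\dots,y_k$. To express this by closed sets, we use two building blocks.

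**Definition 2** (Square and triangle)**.** *The square is the digraph on $\{1,\dots,D\}^2$ with arcs from $(a,a')$ to $(a-1,a')$ and to $(a,a'-1)$, whenever these vertices exist. The triangle is its subgraph induced by $a+a'\le D+1$. In both digraphs, the first side is the sequence $(1,1),(2,1),\dots,(D,1)$, and the second side is $(1,1),(1,2),\dots,(1,D)$.*

From $(a,a')$ one reaches exactly the first $a$ vertices of the first side and the first $a'$ vertices of the second side.

We now construct a digraph $\Gamma$ together with a drawing. Colour the unit squares of the integer lattice black and white as on a chessboard. Around each site, draw an axis-parallel box of side $1/2$. Two opposite corners of the box are black, and the other two are white.

*Site gadgets.* In the box of a site $u$, place $D$ vertices, called *items*, in order along the diagonal joining the white corners. In each half of the box draw a triangle, with $(1,1)$ near the black corner and its two sides along the sides of the box. Name its coordinates so that $(j,D+1-j)$ lies next to the $j$-th item. Add an arc from the $j$-th item to this vertex in each of the two triangles.

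Each link $e$ at $u$ now faces one side of one triangle, and that side is numbered from black to white. The $j$-th item reaches exactly its first $\sigma_{u,e}(j)$ vertices, where $\sigma_{u,e}$ is either the identity or the reversal $j\mapsto D+1-j$.

*Link gadgets.* For a link $e=uv$, consider the rectangle between the two boxes. Of its two sides parallel to $e$, one is black and one is white. In this rectangle draw a square turned by $45^\circ$, with $(1,1)$ near the black side. Its first side faces $u$ and its second side faces $v$, so both are numbered from black to white. For each $(j,j')\in R_e$, add an item whose only arc goes to the vertex $(\sigma_{u,e}(j),\sigma_{v,e}(j'))$ of the square.

*Ports.* For each site $u$ and link $e$ at $u$, put a sequence of $D$ new vertices, called a *port*, between the two facing sides. Its $a$-th vertex receives an arc from the $a$-th vertex of each of these sides. Port vertices have no outgoing arcs and belong to no gadget.

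*Weights.* Number the gadgets $0,\dots,t-1$, where $t=k^2+2k(k-1)$. Let $N$ be the number of vertices of $\Gamma$, and let $B=N^2+1$. For an item $p$, let $\gamma(p)$ be the number of its gadget, and let $\rho(p)$ be the number of other vertices reachable from $p$. Define

$$w(v)=\begin{cases}B^2\,2^{\gamma(v)}+B-\rho(v)&\text{if $v$ is an item},\\ 2&\text{if $v$ lies in a port},\\ 1&\text{otherwise},\end{cases}\qquad T=B^2(2^t-1)+Bt. \tag{4}$$

The first two terms of an item's weight will force one item per gadget. The remaining weights then measure the disagreement between the selected items. Note that $N=O(k^2\nu^4)$, and that the weights are positive integers whose maximum $W$ is $O(2^tN^4)$.

**Lemma 2.** *The underlying graph of $\Gamma$ is simple and planar, and its total weight is at least $T$. Moreover, $\Gamma$ has a closed set of weight $T$ if and only if $G$ has a $k$-clique.*

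### 3.2 Reduction to a Cell Diagram

In this section, we replace weights by areas. Two cells of a square array are adjacent if they share a side.

**Definition 3** (Cell diagram)**.** *A cell diagram is a square array of cells, each of which is open or a wall, together with a digraph on the open cells. Arcs join only adjacent cells, and any two adjacent open cells are joined in one direction or in both.*

For a simple planar graph with $N$ vertices, one can compute in polynomial time a drawing with integer coordinates of size $O(N)$ of the following form [21]. Vertices are disjoint horizontal segments. Each edge is a vertical segment joining its two ends, and its interior meets no other segment.

Apply this to $\Gamma$. Assign to each vertex the lattice points of its segment and the interior lattice points of its outgoing arcs. Regarding lattice points as *tiles*, we obtain disjoint connected sets $C_v$ of tiles in an $r\times r$ array, with $r=O(N)$. For each arc $u\to v$, we also obtain a chosen pair of adjacent tiles, one in $C_u$ and one in $C_v$.

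Let $q=2r^2W+5$ and $K=2r^2q$, and divide each tile into $q\times q$ cells. All cells start as walls. An open cell in a tile of $C_v$ will be *owned* by $v$. We open cells as follows.

1. In every tile of every $C_v$, open the middle row and the middle column, except for their four end cells.
2. For two adjacent tiles of the same $C_v$, and for the chosen pair of each arc, open the two end cells that meet at their common side.
3. In one tile of each $C_v$, open further cells off the border of the tile, keeping the owned set connected, until $v$ owns exactly $Kw(v)$ cells.

Join adjacent open cells with the same owner in both directions. For each arc $u\to v$ of $\Gamma$, add one arc between the two end cells of its chosen pair, directed from $u$ to $v$. Let $\ell=rq$ and $b_0=KT$.

**Lemma 3.** *This construction is well defined and gives an $\ell\times\ell$ cell diagram with at least one wall and at least $b_0$ open cells. The diagram has a closed set of $b_0$ cells if and only if $\Gamma$ has a closed set of weight $T$.*

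### 3.3 Reduction to an Image

Let $s\ge2$ be even. Replace each cell by a *block* of $s\times s$ pixels, so that $n=\ell^2s^2$, and put $b=b_0s^2$.

The pairwise terms of (1) are symmetric, so the directions of the arcs must be encoded in the grey levels. For adjacent pixels we define numbers $\theta_{ij}=-\theta_{ji}$. Suppose first that $i$ and $j$ lie in the blocks of different cells $u$ and $v$.

- If $u\to v$ is an arc and $v\to u$ is not, let $\theta_{ij}=65$.
- If $u$ is a wall and $v$ is open, let $\theta_{ij}=65$.
- If $u$ and $v$ are both walls, or are joined in both directions, let $\theta_{ij}=0$.

Inside the blocks we only correct parities. Call a pixel $i$ *odd* if the sum of the values $\theta_{ij}$ defined so far is odd. These sums add up to a multiple of $s$ over each block, so each block has an even number of odd pixels. Pair them up and join each pair by a path in the block. Put $\theta_{ij}=\pm1$, with an arbitrary orientation, on the edges used an odd number of times. Put $\theta_{ij}=0$ on the other edges of the block.

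Let $V_0$ be the set of pixels in wall blocks, and define

$$a_i=\sum_{j:\{i,j\}\in E}\theta_{ij}+2\cdot\mathbf 1[i\in V_0],\qquad I_i=127-\frac{a_i}{2}. \tag{5}$$

Each $a_i$ is even. A pixel has at most two neighbours outside its block, so $|a_i|\le136$ and $I_i$ is a valid grey level. Since $255-2I_i=1+a_i$, the energy (1) of this image satisfies

$$f(x)-|x|=\sum_{\{i,j\}\in E}\Big(65|x_i-x_j|+\theta_{ij}(x_i-x_j)\Big)+2\sum_{i\in V_0}x_i. \tag{6}$$

Every term on the right is nonnegative.

**Lemma 4.** *For this image, the following hold.*

*(a) The dual $g$ has exactly three facets, and $g^*=b$.*

*(b) If the diagram has a closed set of $b_0$ cells, then $\mathrm{OPT}=b$.*

*(c) Otherwise, every $x$ with $\big||x|-b\big|\le s^2/2$ satisfies $f(x)-|x|\ge s$.*

### 3.4 Lower Bounds for a Specific Constraint Instance

Combining the three reductions and choosing $s$ large, we obtain the following Theorems.

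**Theorem 1.** *Fix $0<\varepsilon<1/2$. From $(G,k)$ one can construct, in time $(2^{k^2}\nu)^{O(1/\varepsilon)}$, a square image with $n$ pixels and a size $b$ with the following properties.*

- *The dual $g$ has exactly three facets, and $g^*=b$.*
- *If $G$ has a $k$-clique, then $\mathrm{OPT}=g^*$.*
- *Otherwise, every $x$ with $\big||x|-b\big|\le n^{1-\varepsilon}$ satisfies $f(x)\ge|x|+4n^{1/2-\varepsilon}$. In particular, $\mathrm{OPT}\ge g^*+4n^{1/2-\varepsilon}$.*

**Theorem 2.** *Fix $0<\varepsilon<1/2$, and consider the following tasks for problem (2) with energy (1).*

*(i) Decide whether strong duality holds.*

*(ii) Compute a number within $n^{1/2-\varepsilon}$ of $\mathrm{OPT}$.*

*(iii) Compute a labelling of size $b$ with energy at most $\mathrm{OPT}+n^{1/2-\varepsilon}$.*

*If FPT ≠ W[1], none of these tasks can be done in polynomial time. If ETH holds, none can be done in time $n^{o(\sqrt{\log n})}$. Both statements remain true for images whose dual has three facets.*

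By Lemma 1, tasks (ii) and (iii) take polynomial time if the allowed error is raised to $130(\sqrt n+1)$. Thus the exponent $1/2$ is tight under either assumption.

Task (i) concerns the aim in [16] of isolating the constraint instances with strong duality. That paper observes that an oracle returning one minimizer may miss tied members of $\chi_g$. Theorem 2 shows that, under the same assumptions, no polynomial time method can recover all the missed sizes. The difficulty remains when $g$ itself is known and has three facets.

Theorem 1 also covers the two-sided inequality constraints of [16]. Under $b\le|x|\le b+n^{1-\varepsilon}$, the minimum of $f$ equals $b$ if $G$ has a $k$-clique, and is at least $b+4n^{1/2-\varepsilon}$ otherwise. Hence the bounds for estimating the minimum hold with this wide window as well.

## 4 Application to Planar Graph Problems

Two classical graph problems are also instances of submodular minimization under one size constraint. *Minimum bisection* asks for a partition of the vertices into two equal parts with the fewest edges between them. *Densest $k$-subgraph* asks for a set with a prescribed number of vertices that spans the most edges, where the number is part of the input.

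For bisection, we move the unary terms of (1) into the size constraint. This gives the following Lemma.

**Lemma 5.** *The value of (2) can be computed in polynomial time from the minimum bisection values of $O(n)$ simple unweighted planar graphs, each with $O(n^3)$ vertices.*

For densest subgraph, we expand $\Gamma$ into a planar digraph in which every out-degree is 2. Its closed sets are then exactly the sets that span twice as many edges as they have vertices.

**Theorem 3.** *Consider exact minimum bisection and exact densest $k$-subgraph on simple unweighted planar graphs with $n$ vertices. If FPT ≠ W[1], neither problem can be solved in polynomial time. If ETH holds, neither can be solved in time $n^{o(\sqrt{\log n})}$.*

We leave open whether (2) is NP-hard, and whether it has a quasi-polynomial time algorithm. By Lemma 5, its NP-hardness would also make planar minimum bisection NP-hard under Turing reductions.

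## Appendix: Proofs

### Proof of Lemma 1

The function $g$ is concave, piecewise linear and bounded above by OPT. It therefore attains its maximum at some $\lambda^*$. Its right slope there is at most 0 and its left slope is at least 0. So $L(\cdot,\lambda^*)$ has minimizers $x$ and $y$ with $|x|\le b\le|y|$. Since $g$ has at most $n+1$ facets, these can be found in polynomial time [9, 16].

Order the pixels row by row. Let $z^j$ agree with $y$ on the first $j$ pixels and with $x$ on the rest. The size of $z^j$ changes by at most 1 at each step, so some $z=z^j$ has size $b$. Let $z'$ agree with $x$ on the first $j$ pixels and with $y$ on the rest.

In $L(z,\lambda^*)+L(z',\lambda^*)-L(x,\lambda^*)-L(y,\lambda^*)$, all terms cancel except those of the edges joining the first $j$ pixels to the rest. There are at most $\sqrt n+1$ such edges, and each contributes at most 130. Since $L(z',\lambda^*)\ge g^*$, we get

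$$f(z)=L(z,\lambda^*)\le g^*+130(\sqrt n+1).\qquad\square$$

### Proof of Lemma 2

No two vertices are joined more than once. The squares and triangles are drawn without crossings in disjoint regions. The items of a site lie between its two triangles, in the order of their neighbours, and the items of a link have degree 1. At each port, both facing sides are numbered from black to white, so the $D$ connecting paths do not cross. Hence the underlying graph is simple and planar.

For a vertex set $X$, let $P(X)$ be its set of items, and put

$$\Delta(X)=w\big(X\setminus P(X)\big)-\sum_{p\in P(X)}\rho(p).$$

Then

$$w(X)=B^2\sum_{p\in P(X)}2^{\gamma(p)}+B\,|P(X)|+\Delta(X). \tag{7}$$

*Sets generated by one item per gadget.* Choose one item in every gadget, and let $Z$ consist of these items and all vertices reachable from them. Apart from port vertices, an item reaches only vertices of its own gadget. Each port $\pi$ is reached by exactly two chosen items, one from its site and one from its link. They reach prefixes of $\pi$, of lengths $\alpha_\pi$ and $\beta_\pi$ say.

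A non-item vertex of $Z$ inside a gadget contributes 1 to both terms of $\Delta(Z)$. A port $\pi$ contributes $2\max(\alpha_\pi,\beta_\pi)$ to the first term and $\alpha_\pi+\beta_\pi$ to the second. Therefore

$$w(Z)=T+\sum_\pi|\alpha_\pi-\beta_\pi|. \tag{8}$$

Every gadget has an item, so such a set $Z$ exists and the total weight of $\Gamma$ is at least $T$.

Suppose the chosen item of each site $u$ is its $j_u$-th. For a link $e=uv$, let the chosen item correspond to $(j,j')\in R_e$. The two ports of $e$ contribute

$$|\sigma_{u,e}(j_u)-\sigma_{u,e}(j)|+|\sigma_{v,e}(j_v)-\sigma_{v,e}(j')|$$

to (8). Since the maps $\sigma$ are injective, this vanishes exactly when $(j,j')=(j_u,j_v)$. Thus some choice has $w(Z)=T$ if and only if some assignment satisfies all relations, that is, if and only if $G$ has a $k$-clique. In particular, a clique gives a closed set of weight $T$.

*Arbitrary closed sets.* Conversely, let $X$ be closed with $w(X)=T$. Both terms of $\Delta(X)$ lie in $[0,N^2]$, so $|\Delta(X)|<B$. Reducing (7) modulo $B$ gives $\Delta(X)=0$. Divide by $B$ and reduce modulo $B$ again. Since $\big||P(X)|-t\big|\le N<B$, we obtain

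$$|P(X)|=t,\qquad\sum_{p\in P(X)}2^{\gamma(p)}=2^t-1.$$

Suppose two of these $t$ powers of two were equal. By repeatedly merging equal powers, we could write $2^t-1$ as a sum of fewer than $t$ distinct powers of two. This contradicts the uniqueness of binary expansion. Hence $X$ has exactly one item in each gadget.

Let $Z$ be the set generated by these items. Since $X$ is closed, $Z\subseteq X$, and so $w(Z)\le T$. By (8), $w(Z)=T$, and $G$ has a $k$-clique. $\square$

### Proof of Lemma 3

After steps 1 and 2, the cells owned by $v$ form a connected set of size at most $r^2(2q-1)<K\le Kw(v)$. The cells of a tile that lie off its border form a connected set of size

$$(q-2)^2>q(q-4)>2r^2qW=KW.$$

This set already contains cells owned by $v$. So step 3 can be carried out one cell at a time. The corner cells of every tile remain walls. The number of open cells is $K$ times the total weight of $\Gamma$, which is at least $KT=b_0$ by Lemma 2.

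The only open cells on tile borders are those opened in step 2. Hence cells with different owners are adjacent only at the chosen pairs, and we have a cell diagram.

The cells of one owner are strongly connected, so a closed set contains all or none of them. The arcs between different owners are exactly those of $\Gamma$. Thus the closed sets of the diagram correspond to the closed sets $X$ of $\Gamma$, and the set corresponding to $X$ has $Kw(X)$ cells. $\square$

### Proof of Lemma 4

Write $F(x)=f(x)-|x|$. In (6), an edge with $\theta_{ij}=65$ costs 130 if $(x_i,x_j)=(1,0)$, and costs nothing otherwise. An edge inside a block costs at least $64|x_i-x_j|$.

(a) Let $n_0=|V_0|$ and $n_1=n-n_0$. Both are positive, and $b\le n_1$. Dropping the edge terms of (6) gives

$$g(\lambda)\ge-\lambda b+n_1\min(0,1+\lambda)+n_0\min(0,3+\lambda).$$

The edge terms vanish when the foreground is $\emptyset$, $V\setminus V_0$ or $V$. These three labellings attain the bound for $\lambda\ge-1$, for $-3\le\lambda\le-1$ and for $\lambda\le-3$, respectively. Hence equality holds and $g$ has three facets. Since $0\le b\le n_1$, the maximum is $g(-1)=b$.

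(b) Give label 1 to the blocks of the closed set and label 0 to all other blocks. This labelling has size $b$, and every term of (6) vanishes. So $\mathrm{OPT}=b$.

(c) Suppose $F(x)<s$. We show that $\big||x|-b\big|>s^2/2$. For each cell $u$, let $c_u$ be the number of edges inside its block whose ends have different labels. Then $\sum_uc_u<s/64$.

The block of $u$ has at most $c_u$ non-constant rows and at most $c_u$ non-constant columns. In particular, it has a constant row and a constant column. Every row meets every column, so all constant rows and columns carry the same label $y_u$.

Call a pixel of the block *exceptional* if its label differs from $y_u$. Such a pixel lies in a non-constant row and in a non-constant column. Hence the block has at most $c_u^2$ exceptional pixels, and at most $c_u$ of them lie along any one side.

If $y_u=1$ for a wall $u$, then $F(x)\ge2(s^2-c_u^2)>s$, a contradiction. So $Y=\{u:y_u=1\}$ consists of open cells.

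Suppose an arc $u\to v$ leaves $Y$. Then at least $s-c_u-c_v>s/2$ edges between the two blocks have label 1 on the side of $u$ and label 0 on the side of $v$. Each costs at least 65, which again contradicts $F(x)<s$. Thus $Y$ is closed, and by assumption $|Y|\ne b_0$. Finally,

$$\big||x|-b\big|\ \ge\ s^2\big||Y|-b_0\big|-\sum_uc_u^2\ >\ s^2-\Big(\frac{s}{64}\Big)^2\ >\ \frac{s^2}{2}.\qquad\square$$

### Proof of Theorem 1

Apply the three constructions with $s=(2\ell)^{\lceil1/\varepsilon\rceil}$. Then $n^\varepsilon\ge s^{2\varepsilon}\ge4\ell^2$. Since $n=\ell^2s^2$, this gives

$$n^{1-\varepsilon}\le s^2/4,\qquad 4n^{1/2-\varepsilon}\le s.$$

The three properties now follow from Lemmas 2, 3 and 4. As $t<3k^2$, the numbers $N$, $W$ and $\ell$ are bounded by $(2^{k^2}\nu)^{O(1)}$. Hence $n\le(2^{k^2}\nu)^{O(1/\varepsilon)}$, and every step takes time polynomial in $n$. $\square$

### Proof of Theorem 2

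On the image of Theorem 1, an algorithm for any of the three tasks decides whether $G$ has a $k$-clique. For (i) this is immediate. For (ii) and (iii), the returned number or energy is at most $b+n^{1/2-\varepsilon}$ if there is a clique, and at least $b+3n^{1/2-\varepsilon}$ otherwise. A polynomial time algorithm would therefore solve the clique problem in time $2^{O(k^2)}\nu^{O(1)}$, which implies FPT = W[1].

For the second statement we use the usual grouping of vertices [5]. Take a 3-colouring instance with $\mu\ge2$ vertices, and let $k=\lceil\mu^{1/3}\rceil$. Split its vertices into $k$ groups of size at most $\lceil\mu/k\rceil$. Let $G$ have one vertex for each proper 3-colouring of each group. Join two colourings of different groups when their union is proper.

The instance is 3-colourable if and only if $G$ has a $k$-clique, and we reject at once if $G$ has no edge. Both $k^2$ and $\log\nu$ are $O(\mu^{2/3})$. So the image is constructed in time $2^{O(\mu^{2/3})}$, and $\log n=O(\mu^{2/3})$. A running time of

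$$n^{o(\sqrt{\log n})}=2^{o((\log n)^{3/2})}$$

would then decide 3-colourability in time $2^{o(\mu)}$, contradicting ETH. $\square$

### Proof of Lemma 5

Let $\phi_i=255-2I_i$. For each integer $A$ with $|A|\le255n$, let $\kappa_A$ be the least number of grid edges cut by a labelling with $|x|=b$ and $\sum_i\phi_ix_i=A$. Put $\kappa_A=\infty$ if there is no such labelling. Then $\mathrm{OPT}=\min_A(A+65\kappa_A)$, so it suffices to obtain each $\kappa_A$ from one bisection instance.

Let $C=510n+1$, give pixel $i$ the positive weight $C+\phi_i$, and put $\tau=Cb+A$. For every $x$ we have $|\sum_i\phi_ix_i-A|<C$. Hence the foreground has weight $\tau$ exactly when $|x|=b$ and $\sum_i\phi_ix_i=A$.

Let $U$ be the total weight. We may assume $0\le\tau\le U$, since otherwise $\kappa_A=\infty$. If $U\ne2\tau$, add an isolated vertex of weight $|U-2\tau|$. The new total weight is even. A partition of the pixels extends to a partition into two parts of equal weight exactly when one of its parts has weight $\tau$.

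Let $R=2n>|E|$. To each vertex of weight $\omega$, attach $R\omega-1$ leaves, and then forget the weights. The result is a simple planar graph with $O(n^3)$ vertices, and half its number of vertices is a multiple of $R$. If $\kappa_A$ is finite, keeping every leaf with its neighbour gives a bisection that cuts $\kappa_A<R$ edges.

Conversely, take a bisection that cuts fewer than $R$ edges, and move every leaf to the part of its neighbour. This does not increase the cut. Fewer than $R$ leaves move, and the size of each part is a multiple of $R$ both before and after. Hence the sizes do not change, and we obtain a partition of the weighted graph into parts of equal weight. The bisection therefore cuts at least $\kappa_A$ edges.

Thus the minimum bisection value is $\kappa_A$ when $\kappa_A$ is finite, and is at least $R$ otherwise. $\square$

### Proof of Theorem 3

The statements for bisection follow from Lemma 5 and Theorem 2, since a polynomial change in size preserves both time bounds.

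For densest subgraph, start from $\Gamma$. Replace each vertex $v$ by a *ring* on the residues modulo $2Nw(v)$, with arcs $i\to i+1$ and $i\to i+2$. The underlying graph of a ring is an antiprism. It is simple and planar, and can be drawn with its even vertices on the outer face.

Assign distinct even vertices of the ring to the arcs of $\Gamma$ at $v$, in their cyclic order in the drawing. For each arc $u\to v$ of $\Gamma$, add an arc from its assigned vertex $i$ in the ring of $u$ to its assigned vertex in the ring of $v$. Delete the arc $i\to i+2$ from the ring of $u$.

The resulting digraph has a simple planar underlying graph, and every out-degree is 2. A vertex set $Y$ therefore spans $2|Y|$ edges minus the number of arcs leaving $Y$. So it spans at least $2|Y|$ edges if and only if it is closed.

Each ring is still strongly connected through the arcs $i\to i+1$. Hence the closed sets are the unions of rings over closed sets $X$ of $\Gamma$, and such a union has $2Nw(X)$ vertices. By Lemma 2, some set of $2NT$ vertices spans at least $4NT$ edges if and only if $G$ has a $k$-clique. The graph is constructed in time $(2^{k^2}\nu)^{O(1)}$, so both lower bounds follow as in the proof of Theorem 2. $\square$
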